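# Is stationarity enough to infer weak latent factors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component analysis (PCA) in a weak factor model with $N$ units and $T$ periods. Fan, Yan and Zheng (2024) proved a row-wise first-order expansion of the PCA estimator at a logarithmic signal-to-noise ratio (SNR). Their noise is independent over time, independent of the factors, and linear in independent sub-Gaussian variables. We show that, at any given date, the expansion of the factors needs none of these properties. Strict stationarity and spectral norm bounds suffice, with no mixing condition. When $N\asymp T$, the remainder is negligible if the SNR grows faster than $\sqrt{\log T}$ for exogenous factors, or faster than $\log T$ when factors and noise are dependent. Both thresholds are sharp for PCA. Without stationarity they rise to $T^{1/4}$ and $T^{1/2}$. The logarithm is the Lebesgue constant of the sampling window, and a triangular taper removes it, so that any diverging SNR suffices. The results cover serial dependence, noise with four moments, and missing entries. In the model of Fan, Yan and Zheng, our method also gives their uniform bounds with no logarithm in the SNR condition and with smaller remainders.

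**Keywords:** factor model, principal component analysis, weak factors, stationarity, tapering, signal-to-noise ratio.

## 1 Introduction

Factor models describe a large panel through a few common time series, and PCA is the usual way to estimate them (Stock and Watson, 2002; Bai, 2003). The classical theory takes the factors to be pervasive, meaning that the SNR is of order $\sqrt N$. At the other extreme, PCA is inconsistent when the SNR stays bounded and $N\asymp T$ (Onatski, 2012).

Between these extremes, weaker factors have been handled by assuming more about the noise. Take $N\asymp T$. Bai and Ng (2023) allow general weak dependence and prove asymptotic normality for an SNR above $N^{1/4}$. Choi and Yuan (2024) lower the exponent to $1/6$ for factors under short-range serial dependence. Fan, Yan and Zheng (2024), henceforth FYZ, reach $\log^{3/2}N$ for sub-Gaussian noise that is independent over time. They list serial correlation, fourth-moment noise and missing data as open problems.

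The last two papers delete an observation, or a block of neighbouring observations, and use that the remaining data are nearly independent of it. This paper shows that such independence is unnecessary for the factors. We instead slide the sampling window along the series and bound the remainder on average over the shifts. That bound is deterministic. Stationarity makes the shifted remainders identically distributed, so the average controls each of them.

Averaging costs the $L^1$ norm of the Fourier transform of the window. Ordinary PCA uses a rectangular window, for which this norm is of order $\log T$. We prove that the cost is real: below the resulting threshold, the estimated factor can be non-Gaussian although the noise is white and the first-order term is exactly Gaussian. A triangular window has norm at most 2, and tapered PCA then works at any diverging SNR in a balanced panel.

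Section 2 gives the model and Section 3 the main results. Section 4 compares them with earlier theory, and Section 5 treats two applications. Sections 6 and 7 discuss related work and limitations. Proofs are in the appendices.

## 2 Model, assumptions, and notation

### 2.1 Model setup

We observe $x_t=Bf_t+e_t\in\mathbb R^N$ for $t=1,\dots,T$, that is,
$$X=BF^\top+E,\qquad F=(f_1,\dots,f_T)^\top,\qquad E=(e_1,\dots,e_T).$$
The loading matrix $B\in\mathbb R^{N\times r}$ is deterministic unless stated otherwise. Its rank $r$ is known, and its smallest singular value $\sigma_r$ measures the factor strength. Put
$$\Sigma=(B^\top B)^{1/2},\quad \bar U=B\Sigma^{-1},\quad W=T^{-1/2}E,\quad n=\max(N,T),\quad \gamma=n/T.$$
Let $U\Lambda V^\top$ be the rank-$r$ singular value decomposition (SVD) of $T^{-1/2}BF^\top$.

We allow time weights $\omega_1,\dots,\omega_T\in[0,2]$ with average one. Write $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_T)$ and
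$$\hat\omega(\phi)=\sum_{t=1}^T\omega_te^{-\mathrm it\phi},\qquad L=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat\omega(\phi)|\,d\phi .$$
Fourier inversion gives $L\ge\max_t\omega_t\ge1$. Two choices matter.

- **Flat weights**, $\omega_t=1$. Here $|\hat\omega(\phi)|\le\min(T,\pi/|\phi|)$, so $L\le1+\log T$.
- **Triangular weights**, $\omega_t=T\min(t,T+1-t)/(ab)$, where $a=\lfloor(T+1)/2\rfloor$ and $b=\lceil(T+1)/2\rceil$. The sequence $\min(t,T+1-t)$ is the convolution of the indicators of two intervals of lengths $a$ and $b$. Cauchy–Schwarz and Parseval give $L\le T/\sqrt{ab}\le2$.

### 2.2 Basic assumptions

**Assumption 1.** The sequence $(f_t,e_t)_{t\in\mathbb Z}$ is strictly stationary.

Its law may depend on $N$ and $T$ in any way. The noise need not be mixing, or even ergodic.

**Assumption 2.** The numbers $s\le\nu$, $\zeta$ and $\eta$ are such that, with probability at least $1-\eta$,
$$\|W\|\le\nu,\qquad\|W^\top\bar U\|\le s,\qquad\|U^\top WV\|\le\zeta,$$
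$$\tfrac12I_r\preceq T^{-1}F^\top F\preceq2I_r,\qquad T^{-1}F^\top\Omega F\succeq\tfrac12I_r .$$

The first line only names three noise levels. For unit-scale noise and fixed $r$, typical values are $\nu\asymp\sqrt\gamma$, $s\asymp1$ and $\zeta\asymp T^{-1/2}$. The next assumption is optional and yields a smaller remainder. We call factors that satisfy it *exogenous*.

**Assumption 3.** $F$ is independent of $E$, and $\mathbb E\|F^\top a\|^2\le C_f\,r\|a\|^2$ for all $a\in\mathbb R^T$.

The moment bound holds for centered factors with bounded spectral densities.

### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. Row $t$ of $A$ is $A_{t,\cdot}$. We set $\|A\|_{2,\infty}=\max_t\|A_{t,\cdot}\|$ and $\|A\|_\infty=\max_t\|A_{t,\cdot}\|_1$. For invertible $A$, $\mathrm{sgn}(A)$ is the orthogonal factor in its polar decomposition. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\gg b$ means $a/b\to\infty$.

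## 3 Main results

**Algorithm 1 (PCA with time weights).**

1. Compute the matrix $\hat U$ of the top $r$ eigenvectors of $T^{-1}\sum_t\omega_tx_tx_t^\top$.
2. Let $\hat V$ consist of the left singular vectors of $X^\top\hat U$.
3. Output $\hat F=(\hat f_1,\dots,\hat f_T)^\top=\sqrt T\,\hat V$.

Flat weights give ordinary PCA, and we call the triangular version *tapered PCA*. The factor estimate is that of Lyu and Yuan (2025) with a diagonal weight matrix.

Following FYZ, put $R_U=\mathrm{sgn}(\hat U^\top U)$ and $R_V=\mathrm{sgn}(\hat V^\top V)$, and define the remainders $\Psi_U,\Psi_V$ by
$$\hat UR_U-U=WV\Lambda^{-1}+\Psi_U,\qquad \hat VR_V-V=W^\top U\Lambda^{-1}+\Psi_V. \tag{3.1}$$
We use $\Psi_U$ only with flat weights.

### 3.1 A first-order characterization under stationarity

**Theorem 1.** Let Assumptions 1 and 2 hold. Put $\rho=\nu/\sigma_r$ and suppose $L\rho^2\le10^{-4}$. Fix any $t\in\{1,\dots,T\}$ and $x\ge1$.

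(i) With probability at least $1-5\eta-x^{-2}$,
$$\sqrt T\,\|(\Psi_V\Lambda)_{t,\cdot}\|\le Cx\sqrt r\,(L\nu\rho+\zeta),$$
where $C$ is an absolute constant.

(ii) If Assumption 3 also holds, then with probability at least $1-5\eta-x^{-2}$,
$$\sqrt T\,\|(\Psi_V\Lambda)_{t,\cdot}\|\le Cx\sqrt r\,(\nu\rho+Ls\rho^2+\zeta),$$
where $C$ depends only on $C_f$.

On the same scale, the first-order term in (3.1) is $e_t^\top U$, whose natural size is $s\sqrt r$. The bounds involve no condition number, no gaps between factor strengths, and no incoherence of the loadings.

For flat weights and $\nu\asymp\sqrt\gamma$, the hypothesis reads $\sigma_r\ge C\sqrt{(n/T)\log T}$. This is no stronger than the SNR condition in Theorem 1(ii) of FYZ.

### 3.2 Implications: distributional theory and loadings

Let $H=\Sigma^{-1}\bar U^\top U\Lambda R_V^\top$, which gives the same alignment of $\hat F$ with $F$ as in FYZ. Since $\sqrt T\,V\Lambda=F\Sigma\bar U^\top U$ and $\bar U^\top U$ is orthogonal, (3.1) yields
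$$\Sigma(H\hat f_t-f_t)=\bar U^\top e_t+\Delta_t,\qquad\|\Delta_t\|=\sqrt T\,\|(\Psi_V\Lambda)_{t,\cdot}\|. \tag{3.2}$$
The term $\bar U^\top e_t$ is the scaled error of regressing $x_t$ on the true loadings.

For asymptotic statements, let $T\to\infty$ with $r$ fixed. Let $(f_t)$ be a fixed stationary ergodic sequence with $\mathbb Ef_tf_t^\top=I_r$, and assume
$$\|E\|^2=O_P(n),\qquad\max_{t\le T}\mathbb E\|\bar U^\top e_t\|^2=O(1),\qquad\frac1T\sum_{t=1}^T\bar U^\top e_tf_t^\top\xrightarrow{P}0. \tag{3.3}$$
Under Assumption 3, the third condition follows from the second by Chebyshev's inequality. In this normalization $\sigma_r$ is the SNR.

**Corollary 1 (Distributional theory for factors).** Let Assumption 1 and (3.3) hold. Suppose that either

(a) Assumption 3 holds and $\sigma_r\gg\gamma+\sqrt{\gamma L}$, or

(b) $\sigma_r\gg\gamma L$.

Then $\Delta_t=o_P(1)$ along every sequence of dates $t=t_T\le T$. In particular, if $\bar U^\top e_1\Rightarrow\mathcal N(0,\Phi)$, then $\Sigma(H\hat f_t-f_t)\Rightarrow\mathcal N(0,\Phi)$.

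For tapered PCA, both conditions reduce to $\sigma_r\gg n/T$. When $N\lesssim T$, this just says $\sigma_r\to\infty$.

Stationarity in time cannot control a given loading. Even for independent $e_t$ with covariance $\Sigma_\varepsilon$, the second-order bias $(I-UU^\top)\Sigma_\varepsilon U\Lambda^{-2}$ may be concentrated in one row. Stationarity across units is enough, and this includes exchangeable units.

**Corollary 2 (Expansion for loadings).** Use flat weights. Let row $i$ of $B$ be $N^{-1/2}\beta_i^\top D$, where $\beta_i$ is random and $D$ is a deterministic diagonal matrix with smallest diagonal entry $\sigma>0$. Suppose that $(\beta_i,E_{i,\cdot})_{i\in\mathbb Z}$ is strictly stationary given $F$.

Suppose also that, with probability at least $1-\eta$, we have $\|W\|\le\nu$ and $\|U^\top WV\|\le\zeta$, and the eigenvalues of $T^{-1}F^\top F$ and $N^{-1}\sum_{i=1}^N\beta_i\beta_i^\top$ lie in $[1/2,2]$.

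If $2(\nu/\sigma)^2\log(eN)\le10^{-4}$, then for each $i\le N$ and $x\ge1$, with probability at least $1-5\eta-x^{-2}$,
$$\sqrt N\,\|(\Psi_U\Lambda)_{i,\cdot}\|\le Cx\sqrt r\,\Big(\frac{\nu^2}{\sigma}\log(eN)+\zeta\Big).$$

### 3.3 Sharpness of the thresholds

**Theorem 2.** Use flat weights. Let $r=1$, $T\to\infty$, $N>4T$, and $B=\sigma u$, where $u$ is any unit vector and $\sigma\to\infty$. Fix any dates $t=t_T\le T$, and let $\ell=\log T$. Suppose that

(a) $\sigma=O(\gamma+\sqrt{\gamma\ell})$, or

(b) $\sigma=O(\gamma\ell)$.

Then there are models satisfying Assumption 1 and (3.3), and also Assumption 3 in case (a), such that for some $c>0$,
$$\liminf_{T\to\infty}\mathbb P(|\Delta_t|\ge c)>0.$$
In these models:

- the $f_s$ are independent $\mathcal N(0,1)$ variables;
- the $e_s$ are identically distributed, with covariance $I_N$, bounded sub-Gaussian norm, and $u^\top e_s\sim\mathcal N(0,1)$;
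- $(f_s,e_s)$ has conditional mean zero given all other dates.

In case (a) with $N\asymp T$, moreover, $\mathbb P(|\sigma(H\hat f_t-f_t)|\le c)\to0$, so asymptotic normality fails.

If Assumption 1 is dropped from the conclusion, all these statements hold with $\ell=\sqrt T$.

Thus neither condition of Corollary 1 can be weakened for ordinary PCA when $N>4T$.

**Remark 1.** The thresholds with $\ell=\sqrt T$ are also sharp. Without Assumption 1, we still have $\Delta_t=o_P(1)$ under the conditions of Corollary 1 with $L$ replaced by $\sqrt T$ (Appendix B).

**Remark 2.** Theorem 1 has to be stated date by date. There is a stationary model with exogenous factors, $N=5T$ and $\sigma=T^{1/4}$ in which $\max_t|\Delta_t|$ does not tend to zero in probability (Appendix C).

### 3.4 Uniform bounds under independence

Our deterministic expansion also recovers both parts of Theorem 1 of FYZ in a stronger form. In their model:

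- the $f_t$ are independent, centered and isotropic, with bounded sub-Gaussian norms;
- $E=\Sigma_\varepsilon^{1/2}Z$ is independent of $F$;
- $Z$ has independent centered unit-variance entries with bounded sub-Gaussian norms.

Their SNRs are
$$\theta=\frac{\sigma_r}{\|\Sigma_\varepsilon^{1/2}\|},\qquad\vartheta_k=\frac{\sigma_r}{\|(\Sigma_\varepsilon^{1/2})_{k,\cdot}\|_1},\qquad\vartheta=\min_k\vartheta_k .$$

**Theorem 3.** In this model, use flat weights and let $T\ge C_0(r+\log n)$ for a large constant $C_0$. Put
$$\chi=\frac n{\theta^2T}+\frac{\sqrt{r+\log n}}{\theta\sqrt T}.$$
With probability $1-O(n^{-2})$, the following hold.

(i) If $\vartheta\ge C_0\sqrt{n/T}$, then for all $k\le N$,
$$\|(\Psi_U)_{k,\cdot}\|\lesssim\frac{\sqrt{nr\log n}}{\vartheta_k\vartheta T}+\chi\|U_{k,\cdot}\|+\frac n{\vartheta_k\vartheta T}\|U\|_{2,\infty}.$$

(ii) If $\theta\ge C_0\sqrt{n/T}$, then for all $t\le T$,
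$$\|(\Psi_V)_{t,\cdot}\|\lesssim\frac{\sqrt{nr\log n}}{\theta^2T}+\chi\|V_{t,\cdot}\|.$$

FYZ require an extra factor $\sqrt{\log n}$ in both SNR conditions. No term above exceeds its counterpart in their theorem. The first term of each bound, and the last term in (i), are smaller by a factor $\log n$.

## 4 Comparison with previous work

- **Bai and Ng (2023)** also assume $\|E\|^2=O_P(n)$, together with moment conditions expressing weak dependence. Jiang, Uematsu and Yamagata (2023) obtain results in a similar range. Under (3.3) with exogenous factors, Theorem 2 shows that the threshold $N^{1/4}$ cannot be lowered in general. Corollary 1 shows that stationarity lowers it to $\sqrt{\log T}$.
- **Choi and Yuan (2024)** handle serial dependence by leaving out a neighbourhood of the date. They need $e_t$ to be nearly unpredictable from the noise outside that neighbourhood. Theorem 1 needs no such condition.
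- **FYZ** is the closest work, and the expansion (3.1) is theirs. Theorem 1 replaces their independence, linearity and tail assumptions by stationarity. Theorem 3 strengthens their theorem within their model.
- **Lyu and Yuan (2025)** allow two-way dependence and use lag weights to reduce bias, which gives consistency for very weak factors. Their row-wise bounds assume $E=\Sigma_{\mathrm C}^{1/2}G\Sigma_{\mathrm T}^{1/2}$, where $G$ has independent sub-Gaussian entries and is independent of $F$. Our weights serve a different purpose, which is to smooth the edges of the window.

**Table 1.** SNR conditions for inference on a factor, with $N\asymp T$ and fixed $r$.

| Work | Dependence over time | Condition |
|---|---|---|
| Bai and Ng (2023) | weak-dependence moment conditions | $\sigma_r\asymp N^{\alpha/2}$, $\alpha>1/2$ |
| Choi and Yuan (2024) | short range | $\sigma_r\asymp N^{\alpha/2}$, $\alpha>1/3$ |
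| FYZ | independent | $\sigma_r\gg\log^{3/2}N$ |
| This paper, PCA | stationary, exogenous factors | $\sigma_r\gg\sqrt{\log T}$ (sharp) |
| This paper, PCA | jointly stationary | $\sigma_r\gg\log T$ (sharp) |
| This paper, tapered PCA | jointly stationary | $\sigma_r\gg1$ |

## 5 Applications in econometrics

To apply Corollary 1 to a stationary model, one only has to check (3.3). We use the inequality of Latała (2005): if $Z$ has independent centered entries, then
$$\mathbb E\|Z\|\lesssim\max_i\Big(\sum_t\mathbb EZ_{it}^2\Big)^{1/2}+\max_t\Big(\sum_i\mathbb EZ_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}\mathbb EZ_{it}^4\Big)^{1/4}. \tag{5.1}$$

### 5.1 Serial dependence, stochastic volatility, and four moments

Let
$$e_t=v_t\sum_{j\in\mathbb Z}A_jz_{t-j},\qquad\sum_j\|A_j\|=O(1),$$
where the entries of the vectors $z_t\in\mathbb R^N$ are i.i.d. and centered, with bounded fourth moments. The volatility is $v_t=v((z_{t+j})_{j\in\mathbb Z})$, for any measurable function $v$ with $|v|\le1$. It may have arbitrarily long memory. Let the factors be independent of $(z_t)$ and satisfy Assumption 3.

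The triangle inequality and (5.1) give $\mathbb E\|E\|\lesssim\sqrt n$. Minkowski's inequality gives $\mathbb E\|\bar U^\top e_t\|^2=O(1)$. Hence (3.3) holds and Corollary 1(a) applies, without truncating the data.

### 5.2 Missing entries

Let Assumption 1 and (3.3) hold. Suppose that
$$\|B\|_{2,\infty}=O(1),\qquad\|B\|=O(n^{1/4}),\qquad\mathbb E\|f_1\|^4+\max_i\mathbb E\,E_{i1}^4=O(1).$$
Entry $X_{it}$ is observed when $m_{it}=1$. The $m_{it}$ are i.i.d. Bernoulli($p$), independent of the factors and noise, with $p>0$ fixed.

Fill the missing entries with zeros and divide by $p$. This gives a stationary factor model with noise $E+\Xi$, where $\Xi_{it}=(m_{it}/p-1)X_{it}$. The new noise depends on the factors.

The largest row and column norms of $X$ are $O_P(\sqrt n)$; for columns we use $\max_t\|f_t\|=O_P(T^{1/4})$. Also $\sum_{i,t}X_{it}^4=O_P(NT)$. Applying (5.1) given $X$ shows $\|\Xi\|=O_P(\sqrt n)$. By conditional independence,
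$$\mathbb E\|\bar U^\top\Xi_{\cdot,t}\|^2\lesssim\sum_i\|\bar U_{i,\cdot}\|^2\,\mathbb EX_{it}^2=O(1),$$
$$\mathbb E\|T^{-1}\bar U^\top\Xi F\|_{\mathrm F}^2\lesssim T^{-1}\sum_i\|\bar U_{i,\cdot}\|^2\,\mathbb E\big[X_{i1}^2\|f_1\|^2\big]=O(T^{-1}).$$
So (3.3) holds for $E+\Xi$, and Corollary 1(b) applies with first-order term $\bar U^\top(e_t+\Xi_{\cdot,t})$.

## 6 Other related works

Row-wise spectral analysis often uses leave-one-out arguments (Abbe, Fan, Wang and Zhong, 2020; Agterberg, Lubberts and Priebe, 2022). Recent work uses local laws for heterogeneous noise (Liu, Wang and Wang, 2026) and for overestimated factor models (Liao, Tong, Wang and Xiu, 2026).

Our proofs combine several existing ideas.

- The series in Lemma 1 follows the Neumann-series approach of Eldridge, Belkin and Wang (2018) and Cape, Tang and Priebe (2019).
- Passing from an inequality for sequences to a stationary process is the transference principle of Calderón (1968).
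- Lemma 2 is a multilinear form of the Fourier bound for Toeplitz Schur multipliers (Bennett, 1977). Its logarithm is that of triangular truncation (Kwapień and Pełczyński, 1970).
- The stationary counterexample adapts Fejér's bounded polynomials with large partial sums (Zygmund, 1959, Chapter VIII).
- Tapering is classical in spectral estimation (Dahlhaus, 1988).
- In Theorem 3 we delete rows of $Z$ rather than rows of $E$, as FYZ do.

## 7 Conclusions and discussions

At a given date, the first-order expansion of weak factors holds under stationarity, without a decay rate for the dependence. Ordinary PCA pays a logarithm for this generality, and tapering avoids it.

Some questions remain. Theorem 2 concerns the PCA estimator with $N>4T$, and we do not determine the thresholds when $T$ is much larger than $N$. Feasible confidence regions also need an estimate of $\Phi$. That requires more structure, such as the sparsity of $\Sigma_\varepsilon$ used by FYZ, and we do not study it here.

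## A Proof of Theorem 1

### A.1 Some useful lemmas

The first lemma is deterministic. It reduces the remainder to rows of powers of the noise matrix.

**Lemma 1.** Let $M=U\Lambda V^\top+W$, where $U,V$ have $r$ orthonormal columns and $\Lambda\succeq(\sigma/2)I_r$ is diagonal. Let $\|W\|\le\nu$ and $\rho=\nu/\sigma\le1/100$. Let $\Omega$ be diagonal with entries in $[0,2]$ and $V^\top\Omega V\succeq I_r/4$.

Let $\hat U$ hold the top $r$ left singular vectors of $M\Omega^{1/2}$, and let $\hat V$ be an orthonormal basis of the column space of $M^\top\hat U$. Define $\Psi_V$ by (3.1), and put
$$K=W^\top W,\qquad\Gamma_0=V,\qquad\Gamma_1=W^\top U,\qquad\Gamma_{k+2}=K\Omega\,\Gamma_k .$$
Then for every $t$,
$$\|(\Psi_V\Lambda)_{t,\cdot}\|\lesssim\big(\|U^\top WV\|+\nu\rho\big)\|(\Gamma_0)_{t,\cdot}\|+\rho\|(\Gamma_1)_{t,\cdot}\|+\sum_{k\ge2}\Big(\frac5\sigma\Big)^{k-1}\|(\Gamma_k)_{t,\cdot}\|. \tag{A.1}$$

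*Proof. Step 1: a series for the loading error.* Let $\hat U\hat\Sigma\check V^\top$ be the truncated SVD of $M\Omega^{1/2}$. The $r$-th singular value of $U\Lambda V^\top\Omega^{1/2}$ is at least $\sigma/4$, and $\|W\Omega^{1/2}\|\le\sqrt2\nu$. Weyl's inequality gives $\|\hat\Sigma^{-1}\|\le5/\sigma$.

The singular vector equations give $r\times r$ matrices $A_1,A_2$ with
$$\hat U=UA_1+W\Omega^{1/2}\check V\hat\Sigma^{-1},\qquad\check V=\Omega^{1/2}VA_2+\Omega^{1/2}W^\top\hat U\hat\Sigma^{-1}. \tag{A.2}$$
The last term in each equation has norm at most $8\rho$. It follows that
$$\|A_1\|\le2,\quad\|A_2\|\le4,\quad\|A_1-U^\top\hat U\|\le8\rho,\quad\|(I-UU^\top)\hat U\|\le8\rho,\quad\|(U^\top\hat U)^{-1}\|\le2 .$$
Hence $\Theta=\hat U(U^\top\hat U)^{-1}-U$ satisfies $U^\top\Theta=0$ and $\|\Theta\|\le16\rho$.

By (A.2),
$$W^\top\hat U=\Gamma_1A_1+\Gamma_2A_2\hat\Sigma^{-1}+K\Omega\,(W^\top\hat U)\hat\Sigma^{-2}.$$
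Since $\|K\Omega\|\|\hat\Sigma^{-2}\|\le50\rho^2<1$, iteration gives
$$W^\top\hat U=\sum_{j\ge0}\big(\Gamma_{2j+1}A_1+\Gamma_{2j+2}A_2\hat\Sigma^{-1}\big)\hat\Sigma^{-2j}.$$
Now $W^\top\Theta=(W^\top\hat U-\Gamma_1U^\top\hat U)(U^\top\hat U)^{-1}$. Therefore
$$\|(W^\top\Theta)_{t,\cdot}\|\lesssim\rho\|(\Gamma_1)_{t,\cdot}\|+\sum_{k\ge2}(5/\sigma)^{k-1}\|(\Gamma_k)_{t,\cdot}\|. \tag{A.3}$$

*Step 2: normalization.* Put
$$S=W^\top(U+\Theta),\qquad A=V^\top S,\qquad Y=M^\top(U+\Theta)\Lambda^{-1}=V+S\Lambda^{-1}.$$
Then $Y$ has the same column space as $M^\top\hat U$. Also $\|A\|\le\|S\|\le2\nu$ and $\|A\|\le\|U^\top WV\|+16\nu\rho$.

The matrix $J=V^\top Y=I+A\Lambda^{-1}$ satisfies $\|J^{-1}\|\le2$, so $Y$ has rank $r$. We have $YJ^{-1}=V+Z$, where
$$Z=(I-VV^\top)S(\Lambda+A)^{-1},\qquad Z\Lambda=(I-VV^\top)S(I+\Lambda^{-1}A)^{-1}.$$
Thus $\|Z\Lambda\|\lesssim\nu$ and $\|Z\|\lesssim\rho$.

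Let $P=(I+Z^\top Z)^{-1/2}$. The matrix $(V+Z)P$ is an orthonormal basis of the column space of $\hat V$, and $V^\top(V+Z)P=P$ is positive definite. Uniqueness of the polar decomposition gives
$$\hat VR_V=(V+Z)P=Y(I+D),\qquad D=J^{-1}P-I .$$
Next, $D\Lambda=J^{-1}[(P-I)\Lambda-A]$. Moreover $P-I=-g(Z^\top Z)Z^\top Z$, where $g(y)=(1-(1+y)^{-1/2})/y\in[0,1/2]$. Consequently
$$\|D\Lambda\|\lesssim\|Z\|\|Z\Lambda\|+\|A\|\lesssim\|U^\top WV\|+\nu\rho\lesssim\nu .$$
By the definition of $\Psi_V$,
$$\Psi_V\Lambda=W^\top\Theta+VD\Lambda+(\Gamma_1+W^\top\Theta)\Lambda^{-1}D\Lambda ,$$
and $\|\Lambda^{-1}D\Lambda\|\lesssim\rho$. Take row $t$ and apply (A.3). ∎

The second lemma is also deterministic. It controls these rows on average as the window slides.

**Lemma 2.** Let $\mathcal K\in\mathbb R^{2T\times2T}$ and $\mathcal Y\in\mathbb R^{2T\times r}$. Set $\omega_k=0$ for $k\notin\{1,\dots,T\}$, and let $\Omega_\tau=\mathrm{diag}(\omega_{k-\tau})_{k=1}^{2T}$. For all $1\le t\le T$ and $j\ge0$,
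$$\Big(\sum_{\tau=0}^{T-1}\big\|\big((\mathcal K\Omega_\tau)^j\mathcal Y\big)_{t+\tau,\cdot}\big\|^2\Big)^{1/2}\le(L\|\mathcal K\|)^j\|\mathcal Y\|_{\mathrm F}.$$

*Proof.* Let $D_\phi=\mathrm{diag}(e^{\mathrm ik\phi})_{k=1}^{2T}$, which is unitary. Fourier inversion gives
$$\Omega_\tau=\frac1{2\pi}\int_{-\pi}^\pi\hat\omega(\phi)e^{-\mathrm i\tau\phi}D_\phi\,d\phi .$$
Insert this in each of the $j$ factors. The shift $\tau$ then enters the matrix product only through scalars of modulus one, so
$$\big\|\big((\mathcal K\Omega_\tau)^j\mathcal Y\big)_{t+\tau,\cdot}\big\|\le\int_{[-\pi,\pi]^j}\big\|\big(\mathcal KD_{\phi_1}\cdots\mathcal KD_{\phi_j}\mathcal Y\big)_{t+\tau,\cdot}\big\|\prod_{k=1}^j\frac{|\hat\omega(\phi_k)|\,d\phi_k}{2\pi}.$$
The matrix in the integrand does not depend on $\tau$, and its Frobenius norm is at most $\|\mathcal K\|^j\|\mathcal Y\|_{\mathrm F}$. Different shifts select different rows. Take the $\ell_2$ norm in $\tau$ and use Minkowski's inequality. ∎

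**Lemma 3.** Let $(e_k,y_k)_{k\in\mathbb Z}$ be strictly stationary, with $y_k\in\mathbb R^r$. Put $Y=(y_1,\dots,y_T)^\top$ and $K=W^\top W$. Suppose that $\|W\|\le\nu$ and $\|Y\|_{\mathrm F}^2\le Tm^2$ hold together with probability at least $1-\eta$. For deterministic $\alpha_j\ge0$ and $1\le t\le T$, let
$$\xi=\sum_{j\ge0}\alpha_j\big\|\big((K\Omega)^jY\big)_{t,\cdot}\big\|,\qquad R=m\sum_{j\ge0}\alpha_j(2L\nu^2)^j .$$
Then $\mathbb P(\xi>2xR)\le2\eta+1/(2x^2)$ for every $x>0$.

*Proof.* Let $\xi^{(\tau)}$ be the statistic $\xi$ computed from dates $\tau+1,\dots,\tau+T$. By stationarity it has the law of $\xi$. Put
$$\mathcal K=(T^{-1}e_k^\top e_l)_{1\le k,l\le2T},\qquad\mathcal Y=(y_1,\dots,y_{2T})^\top .$$
For $0\le\tau<T$, the matrix $\Omega_\tau$ vanishes outside the shifted window. Hence
$$\xi^{(\tau)}=\sum_j\alpha_j\big\|\big((\mathcal K\Omega_\tau)^j\mathcal Y\big)_{t+\tau,\cdot}\big\|.$$

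Apply the hypothesis to the blocks $1,\dots,T$ and $T+1,\dots,2T$. With probability at least $1-2\eta$, we get $\|\mathcal K\|\le2\nu^2$ and $\|\mathcal Y\|_{\mathrm F}^2\le2Tm^2$. On this event, Lemma 2 and the triangle inequality give $\sum_\tau(\xi^{(\tau)})^2\le2TR^2$. So at most $T/(2x^2)$ shifts have $\xi^{(\tau)}>2xR$. Finally,
$$\mathbb P(\xi>2xR)=\mathbb E\Big[\frac1T\sum_{\tau=0}^{T-1}\mathbf 1\{\xi^{(\tau)}>2xR\}\Big]\le2\eta+\frac1{2x^2}.\qquad∎$$

### A.2 Proof of the theorem

On the event of Assumption 2, we have $\Lambda\succeq(\sigma_r/\sqrt2)I_r$, and $V=T^{-1/2}FJ_0$ with $\|J_0\|\le\sqrt2$. Also $F^\top\Omega F\succeq F^\top F/4$, so $V^\top\Omega V\succeq I_r/4$. Since $\bar U^\top U$ is orthogonal, Lemma 1 with $\sigma=\sigma_r$ gives
$$\sqrt T\,\|(\Psi_V\Lambda)_{t,\cdot}\|\lesssim\xi_f+\xi_e, \tag{A.4}$$
where
$$\xi_f=(\zeta+\nu\rho)\|f_t\|+\sum_{j\ge1}(5/\sigma_r)^{2j-1}\big\|\big((K\Omega)^jF\big)_{t,\cdot}\big\|,$$
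$$\xi_e=\rho\|\bar U^\top e_t\|+\sum_{j\ge1}(5/\sigma_r)^{2j}\big\|\big((K\Omega)^jE^\top\bar U\big)_{t,\cdot}\big\|.$$

Apply Lemma 3 to $\xi_f$ with $y_k=f_k$ and $m^2=2r$. Apply it to $\xi_e$ with $y_k=\bar U^\top e_k$ and $m^2=rs^2$. Since $\sum_{j\ge1}(50L\rho^2)^j\le100L\rho^2$, we obtain
$$\xi_f\lesssim x\sqrt r\,(\zeta+L\nu\rho),\qquad\xi_e\lesssim x\sqrt r\,s(\rho+L\rho^2).$$
Each bound fails with probability at most $2\eta+1/(2x^2)$, and (A.4) fails with probability at most $\eta$. Part (i) follows because $s\le\nu$ and $\rho\le1\le L$.

For part (ii), only the bound on $\xi_f$ changes. Row $t$ of $(K\Omega)^jF$ is $a_j^\top F$, where $a_j$ is a function of $E$. On $\{\|W\|\le\nu\}$ we have $\|a_j\|\le(2\nu^2)^j$. On this event, Assumption 3 and Minkowski's inequality give
$$\mathbb E[\xi_f^2\mid E]^{1/2}\le\sqrt{C_fr}\,\Big(\zeta+\nu\rho+\frac{\sigma_r}5\sum_{j\ge1}(50\rho^2)^j\Big)\lesssim\sqrt{C_fr}\,(\zeta+\nu\rho).$$
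Chebyshev's inequality completes the proof. ∎

## B Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The ergodic theorem gives
$$\max_{k\le T}\Big\|\sum_{t=1}^k(f_tf_t^\top-I_r)\Big\|=o(T)\quad\text{almost surely}.$$
Flat and triangular weights have bounded total variation. Summation by parts therefore gives $T^{-1}F^\top\Omega F\to I_r$ for both.

Fix $\eta>0$. By (3.3), Assumption 2 holds for large $T$ with $\nu=C_\eta\sqrt\gamma$, $s=C_\eta$ and some $\zeta\to0$. Either SNR condition implies $L\rho^2\to0$. The bound of Theorem 1 is of order $x(\gamma/\sigma_r+\gamma L/\sigma_r^2+\zeta)$ in case (a), and of order $x(\gamma L/\sigma_r+\zeta)$ in case (b). Both tend to zero. As $\eta$ and $x$ are arbitrary, (3.2) gives the claim. ∎

*Proof of Remark 1.* Inequality (A.4) does not use stationarity. For $j\ge1$, use the bound $\|((K\Omega)^jY)_{t,\cdot}\|\le(2\nu^2)^j\|Y\|_{\mathrm F}$. It gives
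$$\xi_e=O_P(\rho+\sqrt T\rho^2),\qquad\xi_f=O_P(\zeta+\sqrt T\nu\rho).$$
Under Assumption 3, the proof of part (ii) still gives $\xi_f=O_P(\zeta+\nu\rho)$. Substitute $\nu\asymp\sqrt\gamma$. ∎

*Proof of Corollary 2.* Condition on $F$. Then $X^\top$ follows a factor model with $N$ periods, factors $\beta_i$, loadings $N^{-1/2}FD$ and noise $E^\top$. In this model, $W$ becomes $\sqrt{T/N}\,W^\top$, $\Lambda$ becomes $\sqrt{T/N}\,\Lambda$, and the factor remainder is $\Psi_U$.

Let $\eta(F)$ be the conditional probability that the assumed bounds fail. If $\eta(F)<1$, the new loadings have smallest singular value at least $\sigma\sqrt{T/(2N)}$. Apply Theorem 1(i) with noise levels $\sqrt{T/N}\,(\nu,\nu,\zeta)$ and $L\le\log(eN)$, and divide by $\sqrt{T/N}$. The conditional failure probability is at most $5\eta(F)+x^{-2}$, which is trivially true when $\eta(F)=1$. Take expectations. ∎

## C Proof of Theorem 2

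*Step 1: a matrix with one large row sum.* We construct a symmetric $T\times T$ matrix $Q$ with zero diagonal such that
$$\|Q\|\le C_Q,\qquad\|Q\|_\infty\le C_Q\ell,\qquad(Q\mathbf 1)_t\ge\ell/2,\qquad\|Q_{t,\cdot}\|\ge1, \tag{C.1}$$
where $C_Q$ is an absolute constant and $\mathbf 1$ is the vector of ones.

For $\ell=\sqrt T$, take $Q_{ts}=Q_{st}=(T-1)^{-1/2}$ for $s\ne t$, and set all other entries to zero.

For $\ell=\log T$, let $b=\max(t-1,T-t)$. Put
$$q(d)=\frac1{2b+1-2|d|}\quad\text{for }1\le|d|\le2b,\qquad q(d)=0\quad\text{otherwise}.$$
Pairing the lags $b+1-j$ and $b+j$ gives
$$\sum_dq(d)e^{\mathrm id\phi}=4\sin\big((b+\tfrac12)\phi\big)\sum_{j=1}^b\frac{\sin((2j-1)\phi/2)}{2j-1}.$$
This is bounded by an absolute constant, because the partial sums of $\sum_k\sin(kx)/k$ are uniformly bounded (Zygmund, 1959, Chapter II). Hence the $4T\times4T$ circulant matrix $\tilde Q$ generated by $q$ has $\|\tilde Q\|\le C_Q$.

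Let $Q=(q(s-s'))_{s,s'\le T}$ be its leading block. Then $\|Q\|_\infty\le\sum_d|q(d)|\lesssim\log T$. Row $t$ contains only lags $|d|\le b$, where $q\ge0$, and it contains $q(1),\dots,q(b)$. Therefore
$$(Q\mathbf 1)_t\ge\sum_{j=1}^b\frac1{2j-1}\ge\frac12\log(2b+1)\ge\frac12\log T .$$
Since $q(b)=1$, all of (C.1) holds.

*Step 2: the model.* Let $f_s,w_s$, $s\in\mathbb Z$, be independent $\mathcal N(0,1)$ variables. Define signs $\epsilon_s$ and a number $m$ as follows.

- In case (a), $\epsilon_s=\mathrm{sign}(w_s)$ and $m=\sqrt{2/\pi}$.
- In case (b), $\epsilon_s=\mathrm{sign}(f_s)$ and $m=\sigma\sqrt{2/\pi}$.

For a small constant $c_1>0$, set
$$\beta=\frac{c_1}{\sigma+m\ell},\qquad\kappa=\frac{\beta\sigma^2T}{N-1}.$$
In both cases the hypothesis gives $\sigma^2\lesssim\gamma(\sigma+m\ell)$. So $\kappa\le1/C_Q$ when $c_1$ is small enough.

For $\ell=\log T$, choose $h_1,\dots,h_{4T}\in u^\perp$ with Gram matrix $(N-1)(I+\kappa\tilde Q)$, and extend them periodically. This is possible because the matrix is positive semidefinite and $N-1\ge4T$. For $\ell=\sqrt T$, choose $h_1,\dots,h_T\in u^\perp$ with Gram matrix $(N-1)(I+\kappa Q)$, and extend them periodically as well.

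Let $O$ be an independent Haar-distributed orthogonal map of $u^\perp$, and define
$$e_s=w_su+\epsilon_sOh_s .$$

We check the stated properties. For $\ell=\log T$, the sequences $(h_s)$ and $(h_{s+1})$ have the same Gram matrix, so they differ by an orthogonal map. By Haar invariance $(Oh_s)$ is stationary, and Assumption 1 follows.

Given all the $f$'s and $w$'s, the vector $\epsilon_sOh_s$ is uniform on the sphere of radius $\sqrt{N-1}$ in $u^\perp$. This gives the stated marginal properties of $e_s$. Changing the sign of $(f_s,w_s)$ at one date preserves the joint law. It negates $(f_s,e_s)$ and leaves the other dates unchanged, so the conditional mean is zero.

Write $f,w\in\mathbb R^T$ for the vectors over dates $1,\dots,T$. Then $\|E\|^2\le\|w\|^2+2N$ and $T^{-1}w^\top f\to0$ in probability, so (3.3) holds. In case (a), $E$ is independent of $F$, so Assumption 3 holds.

*Step 3: the leading eigenvector.* Put $z=\sigma f+w$, $D=\mathrm{diag}(\epsilon_1,\dots,\epsilon_T)$ and
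$$y^0=Dz=m\mathbf 1+\xi .$$
The $\xi_s$ are i.i.d. and centered. For large $T$, their variance is at most $2\sigma^2$, and $1/2\le m\le\sigma$. By construction,
$$\frac{DX^\top XD}{\sigma^2T}=\frac{N-1}{\sigma^2T}\,I+\Big(\frac{y^0y^{0\top}}{\sigma^2T}+\beta Q\Big).$$
The top eigenvalue of the matrix in parentheses is $\mu=\|z\|^2/(\sigma^2T)+O(\beta)$, which tends to 1 in probability. We may therefore work on the event $\mu\ge1/2$. The eigenvector equation shows that the top eigenvector is proportional to
$$y=(I-\beta Q/\mu)^{-1}y^0=\sum_{k\ge0}(\beta/\mu)^kQ^ky^0 .$$

Here $U=u$, $V=f/\|f\|$ and $\Lambda=\sigma\|f\|/\sqrt T$. Since $\|Dy-\sigma f\|=o_P(\sigma\sqrt T)$, we have $\hat VR_V=Dy/\|y\|$ with probability tending to one. Then (3.2) gives
$$\epsilon_t\Delta_t=\frac{\sigma\|f\|}{\|y\|}\,y_t-y_t^0 . \tag{C.2}$$

*Step 4: the normalization is negligible.* Since $Q$ has zero diagonal,
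$$\mathbb E(\xi^\top Q\xi)^2=2\,\mathrm{Var}(\xi_1)^2\|Q\|_{\mathrm F}^2\lesssim\sigma^4T .$$
Hence $y^{0\top}Qy^0=O_P(\sigma^2\sqrt T+m\sigma T)$. Also $\|z\|^2-\sigma^2\|f\|^2=O_P(\sigma\sqrt T+T)$. Expanding $\|y\|^2$ to first order in $\beta$ gives
$$\frac{\|y\|^2-\sigma^2\|f\|^2}{\sigma^2T}=O_P\Big(\frac1{\sigma\sqrt T}+\frac1{\sigma^2}+\frac\beta{\sqrt T}+\frac{\beta m}\sigma+\beta^2\Big)=o_P(1/\sigma),$$
where we used $\beta\le c_1/\sigma$ and $\beta m\le c_1/\ell$. Thus
$$\sigma\|f\|/\|y\|=1+o_P(1/\sigma). \tag{C.3}$$

*Step 5: row $t$.* We have
$$y_t-y_t^0=\frac\beta\mu\big[m(Q\mathbf 1)_t+(Q\xi)_t\big]+\sum_{k\ge2}\Big(\frac\beta\mu\Big)^k\big[m(Q^k\mathbf 1)_t+(Q^k\xi)_t\big].$$
Note that $\beta\ell\le2c_1$. For small $c_1$, (C.1) gives
$$m\sum_{k\ge2}(2\beta)^k|(Q^k\mathbf 1)_t|\le m\sum_{k\ge2}(2C_Q\beta\ell)^k\le\tfrac14\beta m\ell,$$
$$\mathbb E\sum_{k\ge2}(2\beta)^k|(Q^k\xi)_t|\lesssim\sigma\sum_{k\ge2}(2C_Q\beta)^k\to0 .$$
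Both $\beta m(Q\mathbf 1)_t$ and $\beta(Q\xi)_t$ are $O_P(1)$, so $y_t=O_P(\sigma)$. Combining these facts with (C.1)–(C.3) and $\mu\to1$, we obtain
$$\epsilon_t\Delta_t\ge\tfrac14\beta m\ell+\beta(Q\xi)_t-o_P(1). \tag{C.4}$$

In case (b), $\beta m\ell\to c_1$ and $\beta(Q\xi)_t=O_P(\beta\sigma)=o_P(1)$. Hence $\epsilon_t\Delta_t\ge c_1/4-o_P(1)$.

In case (a), $\xi_s=\sigma\epsilon_sf_s+(|w_s|-m)$, and the $\epsilon_sf_s$ are i.i.d. $\mathcal N(0,1)$. So
$$\beta(Q\xi)_t=\beta\sigma\|Q_{t,\cdot}\|\,G+o_P(1),\qquad G\sim\mathcal N(0,1).$$
On $\{G\ge1\}$, the right side of (C.4) is at least $\beta(m\ell+\sigma)/4-o_P(1)=c_1/4-o_P(1)$. In both cases the first claim follows with $c=c_1/8$.

Finally, suppose $N\asymp T$ in case (a). Then $\sigma=O(\sqrt\ell)$, so $\beta\sigma\to0$ and $\beta m\ell\to c_1$. By (3.2) and (C.4),
$$\epsilon_t\,\sigma(H\hat f_t-f_t)=|w_t|+\epsilon_t\Delta_t\ge c_1/4-o_P(1).$$
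This proves the failure of asymptotic normality. ∎

*Proof of Remark 2.* Take case (a) with $\ell=\sqrt T$, $N=5T$ and $\sigma=T^{1/4}$. Shift the $T$-periodic sequence $(h_s)$ by an independent uniform element of $\{1,\dots,T\}$. The model is then stationary. Given the shift, it is the model above with the special date moved, so the same lower bound holds at that date. ∎

## D Proof of Theorem 3

**Lemma 4.** Let $M=U\Lambda V^\top+W$, with $U,\Lambda,V$ deterministic and as in Lemma 1, and use flat weights. Let $W=AZ$, where $A$ is deterministic and symmetric. Put $a_i=\|A_{i,\cdot}\|_1$ and $a=\max_ia_i$.

Suppose that the rows $z_i^\top$ of $Z$ are independent, and that $\|z_i^\top v\|_{L^p}\le b\|v\|$ for some $p\ge2$ and all $i,v$. Let $\mathcal G=\{\|Z\|\le\mu\}$, where $a\mu\le\sigma/100$. Then on $\mathcal G$,
$$\|(\Psi_U\Lambda)_{i,\cdot}\|\lesssim\big(\|U^\top WV\|+\|W\|^2/\sigma\big)\|U_{i,\cdot}\|+R_i,$$
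where
$$\|\mathbf 1_{\mathcal G}R_i\|_{L^p}\lesssim\frac{a_ia\mu}\sigma\,\delta,\qquad\delta=b\sqrt r+\mu\|U\|_{2,\infty}.$$
If $A=I$, then $\|U\|_{2,\infty}$ may be replaced by $\|U_{i,\cdot}\|$.

*Proof.* Put $\nu=a\mu$, and note that $\|A\|\le a$. Apply Lemma 1 to $M^\top$ with noise level $\|W\|$. Its matrices become $\Gamma_0=U$, $\Gamma_1=WV$ and $\Gamma_{k+2}=WW^\top\Gamma_k$. This gives the first inequality with
$$R_i=(\nu/\sigma)\|(\Gamma_1)_{i,\cdot}\|+\sum_{k\ge2}(5/\sigma)^{k-1}\|(\Gamma_k)_{i,\cdot}\|.$$
For $k\ge1$ we have $\Gamma_k=AZH_k$, where
$$H_1=V,\qquad H_2=Z^\top AU,\qquad H_{k+2}=Z^\top A^2ZH_k .$$
Let $Z^{(i)}$ be $Z$ with row $i$ set to zero, and define $H_k^{(i)}$ from $Z^{(i)}$ in the same way. Put
$$q_k=\max_i\big\|\mathbf 1_{\mathcal G}\|z_i^\top H_k\|\big\|_{L^p},\qquad d_k=\max_i\big\|\mathbf 1_{\mathcal G}\|H_k-H_k^{(i)}\|_{\mathrm F}\big\|_{L^p}.$$

The event $\mathcal G$ implies $\|Z^{(i)}\|\le\mu$. That event is independent of $z_i$ and implies $\|H_k^{(i)}\|_{\mathrm F}\le\sqrt r\,\nu^{k-1}$. For a fixed matrix $H'$, Minkowski's inequality in $L^{p/2}$ gives $\big\|\|z_i^\top H'\|\big\|_{L^p}\le b\|H'\|_{\mathrm F}$. Conditioning on $Z^{(i)}$, we obtain
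$$q_k\le b\sqrt r\,\nu^{k-1}+\mu d_k. \tag{D.1}$$

Next, $d_1=0$. Since $H_2-H_2^{(i)}=z_i(AU)_{i,\cdot}$, we have $d_2\le\nu\|U\|_{2,\infty}$. For $k\ge1$,
$$H_{k+2}-H_{k+2}^{(i)}=z_i(A^2ZH_k)_{i,\cdot}+Z^{(i)\top}A^2(Z-Z^{(i)})H_k+Z^{(i)\top}A^2Z^{(i)}(H_k-H_k^{(i)}).$$
Using $\|A^2\|_\infty\le a^2$ for the first term, we get
$$d_{k+2}\le2\mu a^2q_k+\nu^2d_k .$$
Together with (D.1), this gives $\mu d_{k+2}\le2\delta\nu^{k+1}+3\nu^2\mu d_k$. By induction, $\mu d_k\le\delta(3\nu)^{k-1}$, and so $q_k\le2\delta(3\nu)^{k-1}$.

Finally, $\big\|\mathbf 1_{\mathcal G}\|(\Gamma_k)_{i,\cdot}\|\big\|_{L^p}\le a_iq_k$. Summing the geometric series, whose ratio is $15\nu/\sigma\le0.15$, bounds $R_i$. If $A=I$, every step involves only row $i$, so the maxima over $i$ may be dropped. ∎

*Proof of Theorem 3.* With probability $1-O(n^{-2})$,
$$\|Z\|\lesssim\sqrt n,\qquad\|T^{-1}F^\top F-I_r\|\le\tfrac12,\qquad\|U^\top WV\|\lesssim\sqrt{\|\Sigma_\varepsilon\|(r+\log n)/T}.$$
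The first two bounds are Theorems 4.4.5 and 4.6.1 of Vershynin (2018). For the third, condition on $F$. For fixed unit vectors $x,y\in\mathbb R^r$, the variable $x^\top U^\top WVy$ is a weighted sum of independent sub-Gaussian entries. Its sub-Gaussian norm is $O(\sqrt{\|\Sigma_\varepsilon\|/T})$. Take a union bound over pairs from a $1/4$-net of the sphere, which can be chosen with at most $9^r$ points.

Now condition on an $F$ satisfying the second bound. Use Lemma 4 with $\sigma=\sigma_r$ and $p=3\log n$, in two ways.

- For (i), take $A=\Sigma_\varepsilon^{1/2}$ and the random matrix $T^{-1/2}Z$. Then $\mu=C\sqrt\gamma$ and $b=C\sqrt{\log n/T}$.
- For (ii), apply the lemma to $M^\top$, with $A=I_T$ and the random matrix $W^\top$, whose rows are independent. Then $\mu=C\sqrt{\gamma\|\Sigma_\varepsilon\|}$ and $b=C\sqrt{\|\Sigma_\varepsilon\|\log n/T}$.

In each case the SNR condition ensures $a\mu\le\sigma_r/100$. By Markov's inequality, $\mathbf 1_{\mathcal G}R_i$ exceeds $e$ times its $L^p$ bound with probability at most $e^{-p}=n^{-3}$. Take a union bound over the rows and use $\|\Lambda^{-1}\|\le2/\sigma_r$. This gives (i) and (ii). ∎
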